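\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath}
\usepackage{amssymb}
\smartqed
\newcommand{\R}{\mathbb R}
\newcommand{\PF}{\mathcal P_F}
\newcommand{\FP}{\mathcal{FP}}

\begin{document}

\title{Confinement of the Global Minimizer of Multivariate Polynomials under Linear and Nonlinear Convexification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Confinement of the Global Minimizer}
\institute{}
\maketitle

\begin{abstract}
Backward differential flow algorithms deform a polynomial into a convex function and follow its minimizer back. Quadratic regularization, Steklov averaging and heat evolution have each been proposed for this purpose, and each has a counter-example. We prove that in several variables no better deformation removes the failure. We allow every smooth homotopy, with arbitrary nonlinear dependence on the polynomial and any number of starting points, that begins at once to unfold the singularity of the leading form. This condition holds for all proper analytic convexifications and cannot be dropped. In $d\ge2$ variables and even degree $n\ge4$, every such flow misses the global minimizer on an open set of polynomials. For $(d,n)\ne(2,4)$ much more is true: for every $N$ there are $N$ universal test problems of which, in sufficiently small units, each homotopy solves fewer than $D(d,n)$, even if trajectories are continued through turning points. Hence no finite family of methods suffices, and every randomized method has worst-case success probability zero. In one variable the obstruction disappears, and the reversed heat evolution reaches the global minimizer of almost every monic polynomial of even degree.
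\end{abstract}
\keywords{polynomial optimization \and convexification \and backward differential flow \and fingerprint \and confinement \and real homotopy}
\subclass{90C26 \and 65H20 \and 58K60 \and 35K05}

\section{Background and Motivations}

A trajectory method minimizes a polynomial $p$ by deforming it into a convex function $p(x,t)$ and following the minimizer of that function back to $t=0$. In 2014, J.~Zhu, S.~Zhao and G.~Liu \cite{ZZL} proposed the deformation $p(x)+t|x|^2/2$. In 2015, O.~Arikan, R.S.~Burachik and C.Y.~Kaya \cite{ABK1} gave a univariate quartic on which it fails. They later replaced it by the Steklov average and proved that the new method is correct for univariate quartics \cite{ABK2}. R.S.~Burachik and C.Y.~Kaya \cite{BK} extended that method to multivariate quartics, and found a counter-example in two variables.

In 2023, Q.~Wang \cite{Wang} used the heat evolution $p(x,t)=p*g_t$, where $g_t$ is the Gaussian of variance $t$. In one variable its critical points follow the equation of A.L.~Yuille and T.~Poggio \cite{YP},
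\begin{equation}\label{eq:YP}
\frac{dx}{dt}=-\frac{p_{xxx}}{2p_{xx}}.
\end{equation}
He showed that this flow is correct for quartics and fails for some sextics. Failure occurs when the global minimizer lies in a \emph{confinement zone}, from which no trajectory reaches large $t$. The local continuation of heat trajectories was recently studied by H.~Jo \cite{Jo}.

Each of these counter-examples refutes one method. They leave room for a better kernel, for a kernel adapted to $p$, for a nonlinear transformation of the objective as in \cite{Jang}, or for a random choice among many deformations. NP-hardness does not exclude these possibilities, since trajectories may be long and the dimension may be fixed. Indeed, homotopies in \emph{complex} space do reach all critical points of a generic polynomial \cite{SW}. Over the reals, a homotopy is known for a special class of systems \cite{EdW}, and there are algorithms that trace a succession of different curves \cite{BS}. The question behind \cite{ZZL,ABK2,BK,Wang} thus remains:
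\begin{quote}
Is there any convexification, or any family of them, whose backward differential flow finds the global minimizer of almost every polynomial of a given degree?
\end{quote}

Some restriction is needed, because a smooth deformation can have the answer built into it (Example \ref{ex:cheat}). We require only that it be \emph{active}: when applied to the leading form of $p$, it must begin at once to change the singularity at the origin. The three methods above are active, and so is every proper analytic convexification. For polynomials of even degree $n\ge4$ in $d$ variables we prove the following.
\begin{itemize}
\item An active homotopy whose backward flow reaches the global minimizer for a dense set of polynomials exists if and only if $d=1$ (Corollary \ref{cor:class}).
\item If $d\ge2$ and $(d,n)\ne(2,4)$, there are arbitrarily long lists of test problems, independent of the method, of which every active homotopy solves only a bounded number in small units (Theorem \ref{thm:main}). Finite families and randomization therefore give no guarantee (Corollary \ref{cor:random}).
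\item For bivariate quartics, no randomized active backward flow guarantees a success probability above $1/2$ (Theorem \ref{thm:quartic}).
\end{itemize}
We know of no earlier impossibility theorem for general deformations in several variables, even for those linear in $p$.

The proof has three steps. First, near a homogeneous polynomial every smooth homotopy reduces to a path in one finite-dimensional space of perturbations. Second, if $d\ge2$, every nonzero perturbation in this space tilts the floor of a generic flat valley. Third, a flat valley can be given three wells, the deepest in the middle, so that a tilt in either direction confines the middle one. The second step fails for $d=1$, and the heat equation is an exception to it. Weighted expansions and the singularities $A_3$ and $A_5$, which we call valleys, are standard in singularity theory \cite{AGV}. The main notation is collected in Table \ref{tab}.

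\begin{table}[ht]
\centering
\begin{tabular}{c|l|c}
\hline
Notation & Meaning & Index\\
\hline
$\PF$, $p^\delta$ & polynomials with leading form $F$; dilation & \eqref{eq:PF}\\
$\FP(p)$ & fingerprint of $p$ & Definition \ref{def:hom}\\
$E=E_0\oplus E_1$, $D$ & perturbations of low weight; $D=\dim E_1$ & Section \ref{sec:small}\\
$B_\delta(t)$ & the homotopy at scale $\delta$ & \eqref{eq:normal}\\
$T_\theta$ & tilt of the valley $\theta$ & \eqref{eq:tilt}\\
$q_\varepsilon$ & test polynomial & \eqref{eq:test3}, \eqref{eq:test2}\\
\hline
\end{tabular}
\caption{Main notation}\label{tab}
\end{table}

\section{Homotopies and convexification of polynomials}

\subsection{Fingerprints and trajectories}

Throughout, $n\ge4$ is even and $F$ is a fixed positive definite form of degree $n$ on $\R^d$. The analogue of the monic polynomials, and its dilations, are
\begin{equation}\label{eq:PF}
\PF=\Big\{p=F+\sum_{|\alpha|<n}u_\alpha x^\alpha\Big\},\qquad p^\delta(x)=\delta^np(x/\delta).
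\end{equation}
We identify $p$ with its coefficient vector $u$. The polynomial $p^\delta\in\PF$ has coefficients $\delta^{n-|\alpha|}u_\alpha$. It is the same minimization problem as $p$, written in different units.

\begin{definition}\label{def:hom}
A \emph{homotopy} is a $C^\infty$ map $H:\R^d\times[0,1]\times\PF\to\R^d$ with $H(x,0,p)=\nabla p(x)$. The \emph{fingerprint} of $p$ is
\[
\FP(p)=\{(x,t):\ H(x,t,p)=0\}.
\]
A \emph{trajectory} is a $C^1$ curve in $\FP(p)$ with nonzero velocity, along which $D_{(x,t)}H$ has rank $d$. It is \emph{monotone} if $\partial_xH$ is invertible along it. We say that $H$ \emph{solves} $p$ (\emph{monotonically}) if a (monotone) trajectory joins $(x^*,0)$ to a point with $t=1$, where $x^*$ is a global minimizer of $p$.
\end{definition}

A convexification gives the homotopy $H=\nabla_xp(x,t)$, but $H$ need not be a gradient. The monotone trajectories are those of the backward differential flow
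\[
\frac{dx}{dt}=-(\partial_xH)^{-1}\partial_tH,
\]
of which \eqref{eq:YP} is a special case. General trajectories may have turning points, as in arclength continuation. The definition lets an algorithm start from \emph{all} zeros of $H(\cdot,1,p)$. The choice of the final time is immaterial for convexifications: a trajectory coming from a later time crosses $t=1$, and one coming from an earlier time continues upward as long as $p(\cdot,t)$ is strongly convex.

We use the classical orientation rule of continuation theory \cite{AG}.

\begin{lemma}\label{lem:orient}
Let $\gamma(s)=(x(s),t(s))$, $s\ge0$, be a trajectory starting at $(x^*,0)$, where $\nabla^2p(x^*)$ is positive definite. Then $t'(s)$ has the sign of $\det\partial_xH$ for every $s$.
\end{lemma}
\begin{proof}
Append the row $\gamma'^{\,T}$ to $D_{(x,t)}H$. The resulting square matrix $M$ is invertible, and $M\gamma'=(0,|\gamma'|^2)$. Cramer's rule gives
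\[
t'\det M=|\gamma'|^2\det\partial_xH.
\]
At $s=0$ the right side is positive and $t'\ge0$. So $\det M>0$ at $s=0$, and by continuity for all $s$. \qed
\end{proof}

\subsection{Active homotopies}

The map $\nabla F$ vanishes at the origin together with its derivatives of order at most $n-2$.

\begin{definition}
$H$ is \emph{dormant} if there are $t_0>0$ and a continuous curve $\xi:[0,t_0]\to\R^d$, with $\xi(0)=0$, such that
\begin{equation}\label{eq:dormant}
\partial_x^\alpha H(\xi(t),t,F)=0\qquad(|\alpha|\le n-2,\ 0\le t\le t_0).
\end{equation}
Otherwise $H$ is \emph{active}.
\end{definition}

This is a condition on the single input $F$.

\begin{lemma}\label{lem:active}
Each of the following implies that $H$ is active.
\begin{enumerate}
\item The Taylor series of $\partial_tH(\cdot,0,F)$ at $0$ has a nonzero term of degree at most $n-3$.
\item $H(\cdot,\cdot,F)$ is real analytic near $\R^d\times[0,1]$, the set $\FP(F)$ is bounded, and all zeros of $H(\cdot,1,F)$ are nondegenerate.
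\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:dormant} holds. The derivatives of order $n-2$ of $\nabla F$ are linear forms. They have rank $d$, since a common zero $v\neq0$ would give $v\cdot\nabla F\equiv0$.

(1) The equations with $|\alpha|=n-2$ give $\xi(t)=O(t)$. For $|\alpha|\le n-3$ we then have $\partial^\alpha\nabla F(\xi(t))=O(t^2)$. Hence $0=t\,\partial_x^\alpha\partial_tH(0,0,F)+O(t^2)$, contrary to the assumption.

(2) Extend $H(\cdot,\cdot,F)$ holomorphically to a complex neighborhood of $\R^d\times[0,1]$. Let $V$ be the set where all $x$-derivatives of order at most $n-2$ vanish. By the rank statement, near the origin $V$ lies in a smooth complex curve parametrized by $t$. By \eqref{eq:dormant} it equals that curve there.

Let $V_1$ be the union of the one-dimensional irreducible components of $V$. Its real points form a real analytic set of dimension at most one. Such a set has an even number of half-branches at each point \cite{Sul}. Its part in $0\le t\le1$ is a closed subset of the compact set $\FP(F)$, and so is a finite graph. This graph misses $t=1$, where the zeros are nondegenerate. It meets $t=0$ only at the origin, the only critical point of $F$, and has one edge there. So the graph has exactly one vertex of odd degree, which is impossible. \qed
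\end{proof}

Part (2) is what we mean by a proper analytic convexification. Part (1) covers the usual methods. The field $\partial_tH(x,0,F)$ is $x$ for quadratic regularization. It is $\frac12\nabla\Delta F$ for the heat evolution, and for the Steklov average parametrized by its variance. For the nonlinear smoothing $-\log(e^{-p}*g_t)$ it is $\frac12\nabla(\Delta F-|\nabla F|^2)$. Here $\Delta F\ne0$, because a positive definite form is not harmonic.

\begin{example}\label{ex:cheat}
Activity cannot be omitted from our theorems. Let $W\subset\PF$ be the open dense set of polynomials with a unique, nondegenerate global minimizer $x^*(p)$. Choose a smooth $\psi\ge0$, positive exactly on $W$, such that $\psi x^*$ extends smoothly by zero. A sum of bump functions with rapidly decreasing coefficients will do. Put
\[
H=\chi_0(t)\nabla p(x)+t\,\psi(p)\,(x-x^*(p))+\chi_1(t)\,x.
\]
Here $\chi_0,\chi_1\ge0$ are smooth, are supported in $[0,\frac12]$ and $[\frac12,1]$ respectively, and satisfy $\chi_0(0)=\chi_1(1)=1$. This dormant homotopy convexifies every $p$ and solves every $p\in W$ monotonically, but only because it contains the answer.
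\end{example}

\subsection{Homotopies at small scale}\label{sec:small}

Give $x_i$ the weight $1$ and $u_\alpha$ the weight $n-|\alpha|$. As a polynomial in $(x,u)$, the gradient $\nabla p(x)$ is homogeneous of weight $n-1$. Let $E$ be the finite-dimensional space of polynomial maps $B(x,p)\in\R^d$ all of whose monomials have weight at most $n-2$. Infinitesimal translations of $x$ give the subspace
\[
E_0=\{\nabla^2p(x)\,\xi:\ \xi\in\R^d\},
\]
which has dimension $d$ and weight $n-2$. Fix a norm on $E$ and a complement $E_1$ of $E_0$ spanned by homogeneous elements. The number $D=\dim E_1$ depends only on $d$ and $n$. For $B\in E_1$ with homogeneous parts $B^{(w)}$, put
\[
B_\delta=\sum_{w=0}^{n-2}\delta^{\,w-n+1}B^{(w)}\in E_1.
\]

\begin{lemma}\label{lem:normal}
For every homotopy $H$ there are smooth curves $\xi(t)\in\R^d$ and $B(t)\in E_1$, defined for small $t\ge0$ and vanishing at $t=0$, such that
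\begin{equation}\label{eq:normal}
\delta^{1-n}H\big(\xi(t)+\delta x,\,t,\,p^\delta\big)=\nabla p(x)+B_\delta(t)(x,p)+O(t+\delta).
\end{equation}
The estimate is uniform for bounded $(x,p)$ and also holds for the first $x$-derivatives. If $H$ is active and $r>0$, then for small $\delta$ there is a first time $t_\delta$ with $\|B_\delta(t_\delta)\|=r$, and $t_\delta\to0$ as $\delta\to0$.
\end{lemma}
\begin{proof}
Let $J(\xi,t)\in E$ be the part of weight at most $n-2$ of the Taylor series of $(x,u)\mapsto H(\xi+x,t,p)$ at $(0,0)$. Then
\[
J(\xi,0)=\nabla p(x+\xi)-\nabla p(x),
\]
so $\partial_\xi J(0,0)$ is an isomorphism from $\R^d$ onto $E_0$. The implicit function theorem, applied to the $E_0$-component of $J$, gives $\xi(t)$ with $B(t):=J(\xi(t),t)\in E_1$.

Now expand $H(\xi(t)+x,t,p)$ in $(x,u)$, dilate, and divide by $\delta^{n-1}$. The terms of weight at most $n-2$ give $B_\delta(t)$. Those of weight $n-1$ give $\nabla p(x)+O(t)$. The remainder is $O(\delta)$, also after one $x$-derivative. This proves \eqref{eq:normal}.

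If $B$ vanished on an interval $[0,t_0]$, setting $u=0$ would give \eqref{eq:dormant}. So for active $H$ there are arbitrarily small $t'$ with $B(t')\ne0$. For each of them $\|B_\delta(t')\|\to\infty$ as $\delta\to0$, while $B_\delta(0)=0$. Hence $t_\delta<t'$ for small $\delta$. \qed
\end{proof}

\section{Global minimizer and confinement}

In this section $d\ge2$. We put $m=2$ if $(d,n)=(2,4)$, and $m=3$ otherwise. After a rotation, we may assume that $(1,0,\dots,0)$ minimizes $F$ on the unit sphere.

\subsection{Valleys and their tilts}

Given $x_0\in\R^d$ and a vector $e$ with first coordinate $1$, write $x=x_0+ye+(0,z)$ with $y\in\R$ and $z\in\R^{d-1}$. Expand $q\in\PF$ as
\begin{equation}\label{eq:expand}
q=\sum_{j\ge0}y^j\,\big(a_j+b_j\cdot z+z^TA_jz\big)+O(|z|^3),
\end{equation}
with $A_j$ symmetric. The coefficients of the monomials in $(y,z)$ of degree less than $n$ are coordinates on $\PF$. Those of degree $n$ are polynomials in $e$. Consider the conditions
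\begin{equation}\label{eq:V2}
a_0=a_1=a_2=a_3=0,\qquad b_0=b_1=0,
\end{equation}
and, for $\kappa\in\R^{d-1}$ with $\kappa_1\ne0$,
\begin{equation}\label{eq:V3}
b_2=-2A_0\kappa,\qquad \kappa^TA_0\kappa=a_4,\qquad \kappa^TA_1\kappa=-a_5-b_3\cdot\kappa .
\end{equation}
Let $\Theta_2$ be the set of triples $(x_0,e,q)$ satisfying \eqref{eq:V2}. Let $\Theta_3$ be the set of quadruples $(x_0,e,\kappa,q)$ satisfying \eqref{eq:V2} and \eqref{eq:V3}. Equations \eqref{eq:V3} can be solved for $b_2$ and the $(1,1)$ entries of $A_0$ and $A_1$. Thus each $\Theta_m$ is identified with an open dense subset of a Euclidean space, on which $q$ depends rationally.

Suppose that $A_0$ is positive definite. Put $\zeta=z-\varphi(y)$, where
\[
\varphi(y)=\begin{cases}-\frac12A_0^{-1}b_2\,y^2,&m=2,\\[2pt]
\kappa y^2-\frac12A_0^{-1}(b_3+2A_1\kappa)\,y^3,&m=3.\end{cases}
\]
Substitution in \eqref{eq:expand} gives, for some real $c$,
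\begin{equation}\label{eq:valley}
q=c\,y^{2m}+\zeta^TA_0\zeta+\big(\text{terms } y^i\zeta^\alpha\text{ with } i+m|\alpha|>2m\big).
\end{equation}
For $m=2$ this is completion of a square. For $m=3$, the conditions \eqref{eq:V3} remove the terms $y^2\zeta$, $y^4$ and $y^5$, and the cubic part of $\varphi$ removes $y^3\zeta$.

\begin{definition}
A point $\theta\in\Theta_m$ is a \emph{valley} if $A_0$ is positive definite, $c>0$, and $q(x)>0$ for all $x\ne x_0$.
\end{definition}

\begin{lemma}\label{lem:valley}
The valleys form a nonempty open subset of $\Theta_m$.
\end{lemma}
\begin{proof}
Put $\rho=|y|+|\zeta|^{1/m}$. At a valley, \eqref{eq:valley} gives
\begin{equation}\label{eq:growth}
q\ge c_1\rho^{2m}\qquad(\rho\le\rho_1),
\end{equation}
with constants $c_1,\rho_1>0$ that remain valid for nearby parameters. Positivity for $\rho\ge\rho_1$ is stable as well, by compactness and because the leading form $F$ is fixed. This proves openness.

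For existence take $x_0=0$, and let $e$ and $\kappa$ be the first unit vectors of $\R^d$ and $\R^{d-1}$. If $m=2$, take $q=F+z^2$. If $n=6$, take $q=F+|z-\kappa y^2|^2$. If $n\ge8$, add $y^6$ to this expression.

If $n=4$ and $d\ge3$, let $a=F(e)$, so that $F\ge a(y^2+|z|^2)^2$, and take
\[
q=F-ay^4+a|z-\kappa y^2|^2\ \ge\ a|z|^4+a|z-\kappa y^2|^2 .
\]
The inequality for $F$ forces $b_3=0$ and $\kappa^TA_2\kappa\ge2a$. Hence \eqref{eq:V3} holds and $c=\kappa^TA_2\kappa>0$. \qed
\end{proof}

The \emph{tilt} of a perturbation $B\in E$ is its component along the floor of the valley:
\begin{equation}\label{eq:tilt}
T_\theta(B)=e\cdot B(x_0,q).
\end{equation}
It vanishes on $E_0$, since $\nabla^2q(x_0)e=0$. The converse is the algebraic core of the paper. It is proved in Appendix \ref{app}.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $B\in E$ and $T_\theta(B)=0$ for all $\theta$ in a nonempty open subset of $\Theta_m$, then $B\in E_0$.
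\end{lemma}

\begin{remark}
There is no such statement in one variable. The field $B=\frac12p'''(x)$ belongs to $E\setminus E_0$ and vanishes at every degenerate minimizer. It is exactly the velocity $\partial_tH$ of the heat evolution.
\end{remark}

\begin{lemma}\label{lem:general}
For every $N$ there are valleys $\theta_1,\dots,\theta_N$ and $K>0$ with the following property. If $B\in E_1$ and $\|B\|=K$, then the inequality $|T_{\theta_j}(B)|\ge140\,c(\theta_j)$ fails for fewer than $D$ indices $j$.
\end{lemma}
\begin{proof}
Every proper subspace of the dual $E_1^*$ annihilates some nonzero $B\in E_1$. By Lemma \ref{lem:rigid}, the set of $\theta$ for which $T_\theta|_{E_1}$ lies in a given proper subspace is therefore closed and nowhere dense. By Lemma \ref{lem:valley} we can choose valleys one at a time so that any $D$ or fewer of the functionals $T_{\theta_j}|_{E_1}$ are linearly independent. For each set $I$ of $D$ indices, $\max_{j\in I}|T_{\theta_j}|/c(\theta_j)$ is then a norm on $E_1$. Choose $K$ so that all these norms are at least $140$ on the sphere $\|B\|=K$. \qed
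\end{proof}

\subsection{Test polynomials}

We now put wells into a valley. For $m=3$ let
\begin{equation}\label{eq:test3}
\begin{split}
q_\varepsilon&=q+c\,\big(105\,\varepsilon^4y^2-20\,\varepsilon^2y^2z_1/\kappa_1\big),\\
f(Y)&=Y^6-20Y^4+105Y^2=Y^2\big((Y^2-10)^2+5\big).
\end{split}
\end{equation}
For $m=2$ there are two choices of $q_\varepsilon$ and $f$:
\begin{equation}\label{eq:test2}
q^\pm_\varepsilon=q-c\,(2\varepsilon^2y^2\pm\varepsilon^3y),\qquad f_\pm(Y)=Y^4-2Y^2\mp Y .
\end{equation}
The added terms have degree at most three, so $q_\varepsilon\in\PF$. Let $x=\Psi_\varepsilon(Y,Z)$ be the diffeomorphism of $\R^d$ defined by $y=\varepsilon Y$ and $\zeta=\varepsilon^mZ$. By \eqref{eq:valley},
\begin{equation}\label{eq:model}
\frac{q_\varepsilon\circ\Psi_\varepsilon}{c\,\varepsilon^{2m}}=\Phi+O(\varepsilon),\qquad \Phi(Y,Z)=f(Y)+\frac1c\,Z^TA_0Z,
\end{equation}
coefficient by coefficient. The model $\Phi$ has a unique global minimizer, which is nondegenerate. It is $(0,0)$ for $m=3$, and $(\pm Y^*,0)$ with $1<Y^*<2$ for $m=2$.

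Given a homotopy $H$, we view it in the coordinates $w=(Y,Z)$ through
\[
G(w,t)=\frac{\delta^{1-n}}{c\,\varepsilon^{2m}}\;D\Psi_\varepsilon(w)^T\,H\big(\xi(t)+\delta\Psi_\varepsilon(w),\,t,\,p^\delta\big).
\]
The zeros of $G$ correspond to the points of $\FP(p^\delta)$. At a zero, $\partial_wG$ is a positive multiple of $D\Psi_\varepsilon^T\,\partial_xH\,D\Psi_\varepsilon$. So $\det\partial_wG$ and $\det\partial_xH$ have the same sign there. The next lemma says that in these coordinates every homotopy is almost a pure tilt.

\begin{lemma}\label{lem:reduce}
Fix a valley $\theta$, numbers $K,\eta>0$, and a compact set $X$ containing the minimizer of $\Phi$ in its interior. For all small $\varepsilon>0$ there is an open neighborhood $U$ of $q_\varepsilon$ in $\PF$ with the following properties.
\begin{enumerate}
\item Each $p\in U$ has a unique global minimizer. It is nondegenerate and lies in $\Psi_\varepsilon(\operatorname{int}X)$.
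\item For every homotopy $H$ there is $t_H>0$ such that
\[
\big\|G(\cdot,t)-\nabla\Phi-(\tau(t),0)\big\|_{C^1(X)}<\eta,\qquad \tau(t):=\frac{T_\theta(B_\delta(t))}{c\,\varepsilon^{2m-1}},
\]
whenever $p\in U$, $\ t,\delta\le t_H$ and $\|B_\delta(t)\|\le K\varepsilon^{2m-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) As $\varepsilon\to0$, the global minimizers of $q_\varepsilon$ tend to $x_0$. Near $x_0$ we have
\[
|q_\varepsilon-q|\le C\sum_{k=1}^{2m-1}\varepsilon^k\rho^{2m-k}.
\]
At a global minimizer $q_\varepsilon\le q_\varepsilon(x_0)=0$, so \eqref{eq:growth} gives $\rho=O(\varepsilon)$. Thus the global minimizers stay bounded in the coordinates $(Y,Z)$. The convergence in \eqref{eq:model} is $C^2$ on compact sets, which proves the claim for $p=q_\varepsilon$. The claim is an open condition on $p\in\PF$.

(2) Since $q_\varepsilon-q=O(\varepsilon^2)$, we may take $U$ within distance $\varepsilon$ of $q$. By \eqref{eq:normal}, $G$ is a sum of three terms.

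The first is $\nabla(p\circ\Psi_\varepsilon)/(c\,\varepsilon^{2m})$. By \eqref{eq:model} it is within $\eta/3$ of $\nabla\Phi$ if $\varepsilon$, and then $U$, are small.

For the second, note that in $C^1(X)$
\[
\Psi_\varepsilon=x_0+O(\varepsilon),\qquad \partial_Y\Psi_\varepsilon=\varepsilon e+O(\varepsilon^2),\qquad \partial_Z\Psi_\varepsilon=O(\varepsilon^2).
\]
Hence $B_\delta(t)(\Psi_\varepsilon,p)=B_\delta(t)(x_0,q)+O(K\varepsilon^{2m})$, and
\[
\frac{D\Psi_\varepsilon^T\,B_\delta(t)(\Psi_\varepsilon,p)}{c\,\varepsilon^{2m}}=(\tau(t),0)+O(K\varepsilon).
\]
The implied constants depend on $\theta$ and $X$ but not on $H$, because $B_\delta(t)$ lies in the fixed finite-dimensional space $E$. So this error is below $\eta/3$ for small $\varepsilon$.

With $\varepsilon$, $U$ and $H$ fixed, the third term is $O(t+\delta)$. It is below $\eta/3$ if $t_H$ is small. \qed
\end{proof}

\subsection{The confinement theorem}

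\begin{theorem}[Universal confinement]\label{thm:main}
Let $d\ge2$, let $n\ge4$ be even with $(d,n)\ne(2,4)$, and let $F$ be a positive definite form of degree $n$. For every $N$ there are nonempty open sets $U_1,\dots,U_N\subset\PF$, consisting of polynomials with a unique, nondegenerate global minimizer, with the following property. For every active homotopy $H$ and all sufficiently small $\delta>0$,
\[
\#\{j:\ H\text{ solves }p^\delta\text{ for some }p\in U_j\}<D .
\]
The sets $U_j$ do not depend on $H$, and $D$ depends only on $d$ and $n$.
\end{theorem}
\begin{proof}
\emph{The barrier.} For the polynomial $f$ in \eqref{eq:test3},
\[
f''(Y)=30(Y^2-1)(Y^2-7),\qquad f'(\pm1)=\pm136,\qquad |f'(\pm\sqrt7)|=56\sqrt7>148 .
\]
Let $X=\{|Y|\le\sqrt7,\ |Z|\le1\}$. For any valley, the map $\nabla\Phi+(\tau,0)$ has two properties:
\begin{enumerate}
\item[(a)] if $|\tau|\le140$, it has no zero on $\partial X$;
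\item[(b)] if $|\tau|=140$, its Jacobian determinant is negative at every zero in $X$.
\end{enumerate}
For (b), note that $|f'|\le136$ on $[-1,1]$. A zero therefore has $1<|Y|<\sqrt7$, where $f''<0$. By compactness, (a) and (b) persist under sufficiently small perturbations in $C^1(X)$, uniformly in $\tau$.

\emph{The test sets.} Take $\theta_1,\dots,\theta_N$ and $K$ from Lemma \ref{lem:general}. Choose $\eta$ so that (a) and (b) persist under perturbations of size $\eta$ for all these valleys. Lemma \ref{lem:reduce} gives a common $\varepsilon$ and the sets $U_1,\dots,U_N$. None of these choices involves $H$.

\emph{Confinement.} Let $H$ be active, and let $t_\delta$ be the first time at which $\|B_\delta\|=K\varepsilon^5$. By Lemma \ref{lem:normal}, $t_\delta\to0$. So for small $\delta$ we have $t_\delta<1$, and Lemma \ref{lem:reduce}(2) applies on $[0,t_\delta]$ to all $N$ valleys. Write $\tau_j(t)$ for the corresponding functions $\tau(t)$. They are continuous and vanish at $0$. By Lemma \ref{lem:general}, $|\tau_j(t_\delta)|\ge140$ with fewer than $D$ exceptions.

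Let $j$ not be an exception, and let $p\in U_j$. Let $t_j\le t_\delta$ be the first time at which $|\tau_j|=140$. Consider the tube
\[
\big\{(\xi(t)+\delta\Psi_\varepsilon(w),\,t):\ w\in X,\ 0\le t\le t_j\big\}.
\]
The global minimizer of $p^\delta$ lies in the interior of its base. A trajectory from that point to $t=1$ has a first point on the side $w\in\partial X$ or on the top $t=t_j$. By (a), the side contains no point of $\FP(p^\delta)$. At a first point on the top we have $t'\ge0$. But $\det\partial_xH<0$ there by (b), so $t'<0$ by Lemma \ref{lem:orient}. This contradiction shows that $H$ does not solve $p^\delta$. \qed
\end{proof}

A \emph{random} active homotopy is a family of active homotopies indexed by a probability space, for which the event of solving $p$ (or of solving it monotonically) is measurable for each $p$.

\begin{corollary}\label{cor:random}
Under the assumptions of Theorem \ref{thm:main}:
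\begin{enumerate}
\item for any finite family of active homotopies, there is a nonempty open set of polynomials that none of them solves;
\item for any random active homotopy, $\ \inf_{p\in\PF}\mathbb P(H\text{ solves }p)=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $k$ homotopies take $N=kD$ and a common small $\delta$. Some index $j$ is exceptional for none of them, which proves (1).

For (2), fix $p_j\in U_j$. Let $S_k$ be the number of $j$ for which $H$ solves the dilation of $p_j$ by $\delta=1/k$. Then $S_k\le N$ and $\limsup_kS_k\le D-1$. Fatou's lemma gives $\mathbb E S_k\le D$ for large $k$. So one of these $N$ polynomials is solved with probability at most $D/N$, and $N$ is arbitrary. \qed
\end{proof}

\begin{remark}
The failure has a definite relative size. Put $|p|=\max_\alpha|u_\alpha|^{1/(n-|\alpha|)}$, so that $|p^\delta|=\delta|p|$. Take $N=D$ and fix $p_j\in U_j$. Each $p_j$ has finitely many critical values, and dilation multiplies them by $\delta^n$. Hence there is $\gamma>0$, depending only on $F$, with the following property. For every active homotopy there is a $p\ne F$ such that every critical point $x$ joined to $t=1$ by a trajectory satisfies $p(x)-\min p\ge\gamma|p|^n$.
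\end{remark}

\section{Case study of bivariate quartic polynomials}

For $(d,n)=(2,4)$ our proof of rigidity applies only to $\Theta_2$. These valleys hold two wells, and the sign of the tilt decides which of them is confined.

\begin{theorem}\label{thm:quartic}
Let $(d,n)=(2,4)$.
\begin{enumerate}
\item For every active homotopy there is a nonempty open set of polynomials that it does not solve monotonically. For every random active homotopy,
\[
\inf_{p\in\PF}\mathbb P(H\text{ solves }p\text{ monotonically})\le\tfrac12 .
\]
\item If $H$ is active and real analytic near $(0,0,F)$, there is a nonempty open set of polynomials that it does not solve, even through turning points.
\end{enumerate}
\end{theorem}
\begin{proof}
We use that $f_+'=4Y^3-4Y-1\ge-3$ for $Y\ge-\frac12$, and that $f_-(Y)=f_+(-Y)$.

(1) Take $\theta_1,\dots,\theta_N$ and $K$ from Lemma \ref{lem:general}. Let $K_1$ bound all $|T_{\theta_j}(B)|/c(\theta_j)$ for $\|B\|\le K$. Choose $R\ge2$ with $f_+'(R)>K_1+1$. Apply Lemma \ref{lem:reduce} with $X=[-R,R]\times[-1,1]$ and a small $\eta$ to both signs in \eqref{eq:test2}. This gives a common $\varepsilon$ and open sets $U_j^\pm$.

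Let $H$ be active, let $\delta$ be small, and let $t_\delta$ be the first time at which $\|B_\delta\|=K\varepsilon^3$. Then $|\tau_j|\le K_1$ on $[0,t_\delta]$, and $|\tau_j(t_\delta)|\ge140$ with fewer than $D$ exceptions.

Suppose that $\tau_j(t_\delta)\ge140$ and $p\in U_j^+$. A monotone trajectory from the global minimizer of $p^\delta$ starts inside $[0,R]\times[-1,1]$, and $\det\partial_wG>0$ along it. It cannot reach $Y=R$ or $|Z|=1$, where $G$ has no zeros. It cannot reach $Y=0$, where $\det\partial_wG<0$ because $f_+''(0)=-4$. It cannot reach $t=t_\delta$ within this rectangle, because $f_+'+\tau_j\ge137$ there. So $p^\delta$ is not solved monotonically. If $\tau_j(t_\delta)\le-140$, the same holds for $p\in U_j^-$.

Taking $N=D$ proves the first assertion. In general, $H$ succeeds on fewer than $N+D$ of the $2N$ dilated sets. The second assertion follows as in Corollary \ref{cor:random}.

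(2) Now $B(t)$ is analytic and not identically zero. Let $k_w\in\{1,2,\dots,\infty\}$ be the order of vanishing of $B^{(w)}(t)$ at $0$, and put $\beta=\max_w(3-w)/k_w>0$. As $\delta\to0$, the curves $s\mapsto B_\delta(\delta^\beta s)$ converge locally uniformly to a polynomial
\[
s^kB_*+O(s^{k+1}),\qquad k\ge1,\quad 0\ne B_*\in E_1 .
\]
By Lemmas \ref{lem:valley} and \ref{lem:rigid} there is a valley with $T_\theta(B_*)\ne0$. Assume that $T_\theta(B_*)>0$ and use $q_\varepsilon^+$; the other case is symmetric.

Define $\sigma_1>0$ by $\sigma_1^kT_\theta(B_*)=5c$, and put $t=\delta^\beta\varepsilon^{3/k}\sigma$ for $0\le\sigma\le\sigma_1$. If $\varepsilon$ and then $\delta$ are small, $\varepsilon^{-3}B_\delta(t)$ is uniformly close to $\sigma^kB_*$. So Lemma \ref{lem:reduce} applies on this time interval, with $K=\sigma_1^k\|B_*\|+1$, $X=[-\frac12,2]\times[-1,1]$ and a small $\eta$. Moreover $\tau\ge-\frac14$ throughout the interval, and $\tau\ge4$ at its end. Since $f_+'(-\frac12)=\frac12$ and $f_+'(2)=23$, the map $G$ has no zero on the side or the top of the tube over $X$. For $p\in U$, the whole component of $\FP(p^\delta)$ through the global minimizer therefore stays in the tube. \qed
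\end{proof}

\section{Case study of univariate polynomials}

In one variable the heat evolution creates no new zeros \cite{YP}. Run backward, it therefore loses none, and after rescaling it tends to a Hermite polynomial. These facts are classical; see \cite{HH} for the dynamics of the zeros. We derive from them that the assumption $d\ge2$ is necessary.

Let $F=x^n$, put $p^0=F$, and define
\begin{equation}\label{eq:hermite}
H(x,t,p)=\partial_x\exp\Big(-\frac{1-s^2}{2}\,\partial_x^2\Big)\,p^s(x),\qquad s=1-t,
\end{equation}
where $p^s$ is the dilation \eqref{eq:PF}. This homotopy is polynomial in all its variables. It is active by Lemma \ref{lem:active}(1), since $\partial_tH(x,0,F)=-F'''(x)$. For every $p$ it ends at the derivative of the Hermite polynomial $\mathrm{He}_n=e^{-\partial_x^2/2}x^n$, and the zeros of $\mathrm{He}_n'$ are real and simple.

\begin{theorem}\label{thm:one}
Fix all coefficients of $p$ except that of $x$. For all but finitely many values of this coefficient, every local minimizer of $p$ is joined by a monotone trajectory of \eqref{eq:hermite} to one of the $n/2$ local minimizers of $\mathrm{He}_n$.
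\end{theorem}
\begin{proof}
Let $v(x,r)=e^{r\partial_x^2/2}p'(x)$ for $r\in\R$, so that $v_r=\frac12v_{xx}$. Changing the coefficient of $x$ in $p$ adds a constant to $v$. A polynomial has finitely many critical values. So, with finitely many exceptions, $0$ is a regular value of both $v$ and $p'$.

Follow a local minimizer of $p$ as a zero $x(r)$ of $v$ for decreasing $r$, on the maximal interval $(r_0,0]$ on which $v_x>0$. Suppose that $r_0$ is finite. Then $x(r)$ is bounded, and its cluster set at $r_0$ is a connected subset of the finite zero set of $v(\cdot,r_0)$. So $x(r)$ tends to a point $x_1$. By maximality, $v=v_x=0$ at $(x_1,r_0)$, and hence $v_r=\frac12v_{xx}\ne0$ there. Near this point the zero set of $v$ is the graph
\[
r=r_0-(x-x_1)^2+O(|x-x_1|^3).
\]
It contains no point with $r>r_0$, a contradiction. Thus $r_0=-\infty$.

For $s>0$ we have $H(x,t,p)=s^{n-1}v(x/s,\,1-s^{-2})$. So $s\,x(1-s^{-2})$ is a zero of $H(\cdot,t,p)$ with $\partial_xH>0$ for all $t<1$. As before, it converges as $t\to1$ to a zero of $\mathrm{He}_n'$. That zero is simple, so the trajectory extends to $t=1$ and ends at a local minimizer of $\mathrm{He}_n$. \qed
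\end{proof}

Theorems \ref{thm:main}, \ref{thm:quartic} and \ref{thm:one} together give the classification.

\begin{corollary}\label{cor:class}
Let $F$ be a positive definite form of even degree $n\ge4$ in $d$ variables. The following are equivalent:
\begin{enumerate}
\item some active homotopy solves a dense subset of $\PF$ monotonically;
\item some active real analytic homotopy solves a dense subset of $\PF$;
\item $d=1$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

In two or more variables, the confinement observed in \cite{Wang} for the heat evolution occurs for every active backward differential flow in $\R^d$. Outside the case of bivariate quartics, it survives nonlinear dependence on the polynomial, multiple starting points, continuation through turning points, and randomization. A smooth trajectory method with a global guarantee must therefore leave $\R^d$, as complex homotopies do, or leave the singularity of the leading form intact for a positive time. In one variable, $n/2$ trajectories of the reversed heat evolution are enough.

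These are worst-case results, and they say nothing about success rates on typical inputs. For bivariate quartics we do not know whether the bound $1/2$ can be replaced by $0$, or whether Theorem \ref{thm:quartic}(2) holds without analyticity.

\appendix
\section{Proof of the rigidity lemma}\label{app}

The function $\theta\mapsto T_\theta(B)$ is rational, so it vanishes on all of $\Theta_m$.

The Taylor coefficient $\partial^\alpha q(x)/\alpha!$, for $|\alpha|<n$, is homogeneous of weight $n-|\alpha|$ in $(x,u)$. Replacing the $u_\alpha$ by these coefficients is a triangular change of variables that preserves weights. Since $B$ has weight at most $n-2$, it takes the form
\begin{equation}\label{eq:split}
B(x,q)=L\big(\nabla^2q(x)\big)+\widetilde B .
\end{equation}
Here $L$ is linear with constant coefficients, and $\widetilde B$ is a polynomial in $x$ and in the Taylor coefficients of degrees $3,\dots,n-1$.

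\subsection{From $\Theta_3$ to $\Theta_2$}

Let $m=3$. We show that the tilt also vanishes on $\Theta_2$. Fix $x_0$ and $e$. On the polynomials satisfying \eqref{eq:V2}, formula \eqref{eq:split} gives
\[
e\cdot B(x_0,q)=\operatorname{tr}(\Lambda A_0)+h .
\]
Here $\Lambda$ is a constant symmetric matrix, and $h$ is a polynomial of weight at most $n-2$ in the remaining coefficients of \eqref{eq:expand} of degrees $3,\dots,n-1$. This expression vanishes whenever \eqref{eq:V3} holds for some $\kappa$ with $\kappa_1\ne0$. We must prove that $\Lambda=0$ and $h=0$.

\emph{The case $d\ge3$.} If $v\perp\kappa$, adding $vv^T$ to $A_0$ preserves \eqref{eq:V3} and does not change $h$. So $v^T\Lambda v=0$. As $\kappa$ varies, such vectors $v$ are dense in $\R^{d-1}$, and hence $\Lambda=0$.

Since $\kappa\ne0$, the equation $A_0\kappa=-b_2/2$ always has a symmetric solution $A_0$. So $h$ vanishes whenever the two equations
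\begin{equation}\label{eq:two}
b_2\cdot\kappa=-2a_4,\qquad \kappa^TA_1\kappa+b_3\cdot\kappa=-a_5
\end{equation}
have a solution with $\kappa_1\ne0$.

Choose the coefficients of degree at least four so that $a_4\ne0$; for $n=4$ this is automatic, as $a_4=F(e)$. Let $\kappa$ be the first unit vector and put $b_2=-2a_4\kappa$. Choose the $(1,1)$ entry of $A_1$ so that the second equation holds. Choose its $(1,2)$ entry so that $b_3+2A_1\kappa$ has second coordinate $1$. The gradients of \eqref{eq:two} in $\kappa$, namely $b_2$ and $b_3+2A_1\kappa$, are then linearly independent. By the implicit function theorem, \eqref{eq:two} remains solvable for all nearby coefficients. Thus $h$ vanishes on an open set, and $h=0$.

\emph{The case $d=2$, $n\ge6$.} All the coefficients are now scalars. Both $b_2$ and $A_1$ have weight $n-3$, and $2(n-3)>n-2$. Hence
\[
h=\lambda_1b_2+\lambda_2A_1+h_0,
\]
where $\lambda_1,\lambda_2$ have weight at most $1$, and $h_0$ does not involve $b_2$ or $A_1$. By \eqref{eq:V3},
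\[
A_0=a_4\kappa^{-2},\qquad b_2=-2a_4\kappa^{-1},\qquad A_1=-a_5\kappa^{-2}-b_3\kappa^{-1},
\]
while $\kappa\ne0$ and the other coefficients, including $a_4,a_5,b_3$, are free. So
\[
h_0-(2\lambda_1a_4+\lambda_2b_3)\,\kappa^{-1}+(\Lambda a_4-\lambda_2a_5)\,\kappa^{-2}=0
\]
identically, and the coefficient of each power of $\kappa$ vanishes. In particular $h_0=0$. The variables $a_4$ and $b_3$ have weight $n-4\ge2$, so they do not occur in $\lambda_1$ or $\lambda_2$. The coefficient of $\kappa^{-1}$ therefore gives $\lambda_1=\lambda_2=0$, and that of $\kappa^{-2}$ gives $\Lambda=0$.

\subsection{Rigidity on $\Theta_2$}

In all cases we now know that the tilt vanishes on $\Theta_2$. Let $Q$ be the Hessian and $C$ the cubic Taylor term of $q$ at $x$. By \eqref{eq:split}, $B$ does not depend on $q(x)$ or $\nabla q(x)$. Hence, for every $x$ and every vector $e$ with nonzero first coordinate,
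\begin{equation}\label{eq:key}
Qe=0\ \text{ and }\ C(e)=0\quad\Longrightarrow\quad e\cdot\big(L(Q)+\widetilde B\big)=0 .
\end{equation}

First take $Q=0$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The cubic $x_2^3-x_1^2x_2$ vanishes, with nonzero gradient, at the $d$ independent vectors $\mathbf e_1$ and $\mathbf e_1+\mathbf e_j$, $2\le j\le d$. Every nearby cubic $C$ therefore has $d$ independent zeros with nonzero first coordinate. For such $C$, \eqref{eq:key} gives $\widetilde B=0$, whatever $x$ and the higher coefficients are. So $\widetilde B=0$ identically.

Next take $C=0$ and $Q=vv^T$. If $v$ is not parallel to $\mathbf e_1$, the vectors $e\perp v$ with nonzero first coordinate span $v^\perp$. So $L(vv^T)$ is parallel to $v$. Its components $\ell_i(v)$ are quadratic forms, and they satisfy $v_j\ell_i=v_i\ell_j$ identically. Since $d\ge2$, it follows that $v_i$ divides $\ell_i$ and that the quotient is one linear form $\xi\cdot v$ for all $i$. Thus $L(vv^T)=vv^T\xi$. The matrices $vv^T$ span the symmetric matrices, so
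\[
B(x,q)=\nabla^2q(x)\,\xi\in E_0 .
\]
This proves Lemma \ref{lem:rigid}. \qed

\end{document}
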